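# On the breakdown of the central limit theorem for the overlap in the Hopfield model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an external field, the overlap of the Hopfield model with $n$ neurons and $p=o(n)$ patterns obeys an almost sure central limit theorem at every temperature. We show that the condition on $p$ cannot be weakened. If $p/n\to\alpha>0$, then below an explicit temperature the overlap with a fixed pattern, other than the one favoured by the field, is almost surely not asymptotically normal, whatever centering and variance are used. The field may be replaced by any interaction with bounded local fields that does not depend on the other patterns. The proof rests on a criterion valid for arbitrary a priori measures: normality is equivalent to replica symmetry, and it forces a stability inequality. In contrast, the histogram of all overlaps of one sample is asymptotically Gaussian, with a possibly random variance, at every temperature and positive load.

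## 1. Introduction

### 1.1 The Hopfield model

The model describes $n$ neurons $\sigma_i\in\{-1,1\}$ in which $p=p(n)$ patterns $\xi^\mu\in\{-1,1\}^n$ are stored. The entries $\xi_i^\mu$ are independent symmetric signs. Put $\xi_i=(\xi_i^\mu)_{\mu\le p}$ and $S_n=\sum_i\xi_i\sigma_i$. The *overlap* is $S_n/n$, and the Hamiltonian is $H_n=-|S_n|^2/(2n)$. With a field $h\ge0$ along the first pattern, the Gibbs measure is
$$P_{n,\beta,he_1,\xi}(\sigma)\propto\exp\big(-\beta H_n(\sigma)+h\,\xi^1\cdot\sigma\big).\tag{1.1}$$
For $h=0$ and $\beta>1$ one conditions on $S_n/n\in B(x^*e_1,\epsilon)$, where $x^*$ is the largest solution of $x=\tanh\beta x$.

Gentz [12] proved a central limit theorem for finitely many coordinates of the overlap, with a pattern-dependent centering. Bovier and Gayrard [6] obtained it for almost all patterns, for all $(\beta,h)\ne(1,0)$, assuming only $p/n\to0$. Eichelsbacher and Martschink [11] derived rates of convergence by Stein's method. Their bounds are stated for every $p\le n$, and they tend to zero when $p=o(n^{1/4})$. Berry–Esseen bounds for related high-temperature models appear in [15], and Talagrand [21] treats a region of positive load $\alpha=\lim p/n$.

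Only for $p/n\to0$ do these results cover all temperatures. We ask whether that is a limitation of the proofs or a property of the overlap. We show that it is a property of the overlap, and that it persists when the field in (1.1) is replaced by an essentially arbitrary interaction.

The obstruction is replica symmetry breaking. Amit, Gutfreund and Sompolinsky [3] predicted that for small $\alpha$ the retrieval states become unstable beyond
$$\beta=(1+o(1))\sqrt{9\pi/(8\alpha)}\;e^{1/(2\alpha)};\tag{1.2}$$
see also [1]. A variational formula for the free energy was recently proved in [2], where (1.2) is recorded as an expectation. For Gaussian patterns without field, symmetry breaking is announced in [8], along the lines of Toninelli's argument [22] for the Sherrington–Kirkpatrick model. These approaches go through the limiting free energy. For the class of measures considered below no formula for it is available, and we work with the Gibbs measure directly.

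### 1.2 Statement of the main results

*General assumption.* Except in Corollary 1.3, $\beta>0$ is fixed and $p/n\to\alpha\in(0,\infty)$, where $n$ may run through a subsequence. We condition on $\xi^1$, so that $\mathbb P$ and $\mathbb E$ refer to the other patterns. Let $\pi_n$ be any probability measure on $\{-1,1\}^n$, which may depend on $\xi^1$ but not on the other patterns, and let
$$P_n(\sigma)\propto\pi_n(\sigma)\,e^{-\beta H_n(\sigma)}.$$

We write $\langle\cdot\rangle$ for the average over independent samples $\sigma,\sigma^1,\sigma^2,\dots$ from $P_n$, called replicas. Put $Y_\mu=\xi^\mu\cdot\sigma/\sqrt n$ and
$$d_n=\inf_{a\in\mathbb R,\,s\ge0}d_{\rm BL}\big(\mathcal L_{P_n}(Y_2),N(a,s^2)\big),$$
where $d_{\rm BL}$ is the bounded Lipschitz distance. Every central limit theorem for the first $k\ge2$ coordinates of $S_n/\sqrt n$, with any random centering and covariance, implies $d_n\to0$. Further, let
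$$m=\langle\sigma\rangle,\qquad q_n=\frac{|m|^2}{n},\qquad\chi_n=\beta(1-q_n),\qquad\Delta_n=\frac1n\|\mathrm{Cov}_{P_n}(\sigma)\|,$$
with $\|\cdot\|$ the operator norm. The $P_n$-variance of $R_{12}=\sigma^1\cdot\sigma^2/n$ lies between $\Delta_n^2$ and $2\Delta_n$. We say that *replica symmetry* holds if $\Delta_n\to0$ in probability.

**Theorem 1.1.** *Let $\pi_n$ be arbitrary.*

*(a) We have $d_n\to0$ in probability if and only if replica symmetry holds. Both statements hold as soon as $d_n\to0$ on an event of positive probability.*

*(b) In that case $\mathbb P(\chi_n<1)\to1$, the approximating normal law can be taken with variance $(1-q_n)/(1-\chi_n)$, and*
$$\frac{\alpha\beta^2}{n}\sum_{i=1}^n(1-m_i^2)^2\le(1-\chi_n)^2+o_{\mathbb P}(1).\tag{1.3}$$

Inequality (1.3) is the Hopfield form of Plefka's condition [18]. Its left side is at least $\alpha\chi_n^2$. So a Gaussian limit of $Y_2$ never has variance above $1/(\beta\sqrt\alpha)$, whatever $\pi_n$ is.

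Let $\sigma^{i,\pm}$ be $\sigma$ with its $i$-th spin set to $\pm1$. The *local fields* of $\pi_n$ are $h_i(\sigma)=\frac12\log\big(\pi_n(\sigma^{i,+})/\pi_n(\sigma^{i,-})\big)\in[-\infty,\infty]$. We call them *bounded by $h$* if
$$\max_{i\le n}\mathbb E\,P_n(|h_i|>h)\to0.\tag{1.4}$$
The measure (1.1) satisfies (1.4), with $h_i=h\xi_i^1$.

**Theorem 1.2.** *Assume (1.4), $\beta>1$ and*
$$\frac1\beta<\sqrt{\frac{8\alpha}{9\pi}}\,\exp\Big(-\frac1{2\alpha}\Big(1+\frac{h+1}{\beta-1}\Big)^2\Big).\tag{1.5}$$
*Then $\liminf\mathbb E\Delta_n>0$ and $\liminf\mathbb Ed_n>0$. Almost surely, $d_n$ does not tend to zero.*

For every $\alpha>0$, condition (1.5) holds for large $\beta$, even if $h$ is proportional to $\beta$. Hence the theorem applies, for example, to any Ising model on a graph of bounded degree with bounded couplings and fields, once Hebbian couplings of arbitrarily small load are added. For fixed $h$ and $\alpha\to0$, the threshold in (1.5) is the predicted value (1.2).

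**Corollary 1.3.** *Let $h>0$, and let $2\le p(n)\le n$ be nondecreasing. Under (1.1), $d_n\to0$ almost surely for every $\beta>0$ if and only if $p/n\to0$.*

Without a field, conditioning on a retrieval state does not restore normality.

**Theorem 1.4.** *For every sufficiently small $\epsilon>0$ there is $\alpha_0>0$ with the following property. If $\alpha\le\alpha_0$, $\beta>1$ and (1.5) holds with $h=0$, then the conclusions of Theorem 1.2 hold for $P_{n,\beta,0,\xi}(\,\cdot\mid S_n/n\in B(x^*e_1,\epsilon))$.*

One Gaussian statement survives everywhere. Let $\mathsf L_n=\frac1{p-1}\sum_{\mu=2}^p\delta_{Y_\mu}$.

**Theorem 1.5.** *For arbitrary $\pi_n$ and $\beta$, we have $\mathbb E\big\langle\inf_{s\ge0}d_{\rm BL}(\mathsf L_n,N(0,s^2))\big\rangle\to0$.*

**Remark 1.6.** We make no claim about the retrieved coordinate $Y_1$, and we do not prove that normality holds whenever (1.5) fails.

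**Remark 1.7.** Theorem 1.1(a) is related to the work of Wee and Tatikonda [23]. They treat Gaussian directions independent of the measure, and their converse assumes limits of a prescribed form in every dimension. Here the direction enters the Hamiltonian, and one coordinate with unspecified parameters suffices. Lemmas 3.3 and 3.4 adapt the cavity derivation of the replica-symmetric equations [17, 21] to a general $\pi_n$.

The idea behind (1.3) is as follows. The difference of two replicas acts on the pattern matrix like a planted spike. If (1.3) failed, this spike would create an outlying eigenvalue of a reweighted pattern covariance, as in [5]. Under replica symmetry there are arbitrarily many almost orthogonal spikes, but only boundedly many outliers can exist.

Section 2 derives a Stein identity in the patterns. Its consequences are collected in Section 3, and the theorems are proved in Section 4. The Appendix contains two estimates on the pattern matrix.

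## 2. An exchangeable pair of patterns

The exchangeable pair in [11] resamples a spin. We flip an entry of a pattern instead. For Gaussian disorder, Stein's method was used in this spirit by Chatterjee [10].

From now on $\mu,\nu$ range over $2,\dots,p$. Let $X$ be the $(p-1)\times n$ matrix with rows $x_\mu=\xi^\mu/\sqrt n$. Its norm is bounded in every $L^r$, and it is bounded by a constant with probability tending to one. We write $C_X$ for bounds that are polynomial in $\|X\|$, and $\mathbf E=\mathbb E\langle\cdot\rangle$.

For $b\in\mathbb R^n$ let $M(b)=Xb/\sqrt n$. Put $M=M(\sigma)$, $M^{(a)}=M(\sigma^a)$, $\bar M=\langle M\rangle$ and $\hat M=M-\bar M$. Then $|M|\le\|X\|$. For every $z$ not depending on $\sigma$,
$$\big\langle|z\cdot(\sigma-m)|^2\big\rangle\le n\Delta_n|z|^2.\tag{2.1}$$
In particular $\langle\hat M_\mu^2\rangle\le\Delta_n$. By the Efron–Stein inequality, $\sigma^1\cdot B\sigma^2/n$ has variance at most $2\|B\|^2\Delta_n$ for a fixed matrix $B$. If $P'$ is a probability measure with mean $m'$ and normalized covariance norm $\Delta'$, then
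$$P'\le\rho P_n\quad\Longrightarrow\quad\Delta'\le\rho\Delta_n,\qquad|m'-m|^2\le\rho n\Delta_n.\tag{2.2}$$

**Lemma 2.1.** *Fix $\mu$ and $k$. Let $f_\mu\in\mathbb C$ and $b\in[-C,C]^n$ be functions of the patterns and of $\sigma^1,\dots,\sigma^k$, with $b$ not depending on $\xi^\mu$. Let $f_\mu^i$ be the value of $f_\mu$ after flipping $\xi_i^\mu$. Then*
$$\begin{aligned}\mathbf E[f_\mu M_\mu(b)]={}&\frac1{2n}\sum_i\mathbf E\big[\xi_i^\mu b_i(f_\mu-f_\mu^i)\big]\\&+\beta\sum_{a=1}^k\mathbf E\Big[f_\mu\Big(\frac{b\cdot\sigma^a}nM_\mu^{(a)}-\frac{b\cdot\sigma^{k+1}}nM_\mu^{(k+1)}\Big)\Big]\\&+O\Big(\mathbf E\Big[|f_\mu|\sum_{a\le k+1}(M_\mu^{(a)})^2\Big]\Big),\end{aligned}\tag{2.3}$$
*where the implied constant depends only on $\beta$, $k$ and $C$.*

*Proof.* Let $w=\prod_{a\le k}P_n(\sigma^a)$, and let $w^i$ be its value after the flip. The flip preserves the law of the patterns. Using this twice gives
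$$\mathbf E[\xi_i^\mu b_if_\mu]=\tfrac12\mathbf E[\xi_i^\mu b_i(f_\mu-f_\mu^i)]+\tfrac12\mathbf E[\xi_i^\mu b_if_\mu(1-w^i/w)].$$
With $t(\sigma)=2\beta\xi_i^\mu\sigma_iM_\mu(\sigma)$ we have $w^i/w=\prod_a\big(e^{-t(\sigma^a)}/\langle e^{-t}\rangle\big)$. Since $|t|\le2\beta$,
$$1-w^i/w=\sum_a\big(t(\sigma^a)-\langle t\rangle\big)+O\Big(\sum_at(\sigma^a)^2+\langle t^2\rangle\Big).$$
Now average over $i$. ∎

We call the three terms on the right of (2.3) the *difference term*, the *replica term* and the *remainder*.

## 3. Auxiliary results

**Lemma 3.1.** *(a) If $\mathcal A_n$ are events with $d_n\mathbf 1_{\mathcal A_n}\to0$ in probability, then $\Delta_n\mathbf 1_{\mathcal A_n}\to0$ in probability.*

*(b) Under replica symmetry, every limit in distribution of $\chi_n$ is almost surely smaller than $1$. Moreover, the law of $Y_2$ is within $o_{\mathbb P}(1)$ of a normal law with variance $(1-q_n)/(1-\chi_n)$.*

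*Proof.* Let $P^-\propto e^{-\beta Y_2^2/2}P_n$. This measure is independent of $\xi^2$, and we mark its quantities by a minus sign. Let $\lambda_n$ and $\lambda_n^-$ be the laws of $Y_2$ under $P_n$ and $P^-$.

By symmetry between patterns, $\mathbf EY_2^2\le\frac n{p-1}\mathbb E\|X\|^2\le C$. By independence, all moments of $\lambda_n^-$ are bounded in expectation. Along subsequences we may therefore assume, by Skorokhod's theorem, that $\lambda_n\to\lambda$ and that $\lambda_n^-\to\lambda^-$ with all its moments, jointly with any other tight variables. Then $\lambda^-\propto e^{-\beta y^2/2}\lambda$, so $\lambda$ is normal if and only if $\lambda^-$ is. If $\lambda^-$ is normal with variance $s^2$, finiteness of $\lambda$ forces $\beta s^2<1$, and $\lambda$ has variance $s^2/(1-\beta s^2)$.

(b) By Jensen's inequality, $P^-\le e^{\beta\langle Y_2^2\rangle/2}P_n$, and this factor is tight. So (2.2) gives $\Delta^-\to0$ and $q^--q_n\to0$. Under $P^-$ we thus have, in probability,
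$$|\sigma-m^-|^2/n-(1-q^-)\to0,\qquad(\sigma^1-m^-)\cdot(\sigma^2-m^-)/n\to0.$$
For fixed $t$ and $z\in[-4,4]^n$, we have $\mathbb Ee^{{\rm i}tx_2\cdot z}=e^{-t^2|z|^2/2n}+O(1/n)$. Expanding the square with two replicas yields
$$\mathbb E\big|\langle e^{{\rm i}t(Y_2-\langle Y_2\rangle_-)}\rangle_--e^{-t^2(1-q^-)/2}\big|^2\to0.$$
Hence $\lambda^-$ is normal with variance $\lim(1-q_n)$, and (b) follows.

(a) By the discussion preceding the proof of (b), the cumulants satisfy $\kappa_r(\lambda_n^-)\mathbf 1_{\mathcal A_n}\to0$ in probability for each $r\ge3$.

Fix $\varepsilon>0$. There are $r_0$ and $c>0$ such that every law on $[-1,1]$ with variance at least $\varepsilon$ has $|\kappa_r|\ge c$ for some $3\le r\le r_0$. Otherwise compactness would produce a nondegenerate normal law on $[-1,1]$.

Condition on $P^-$ and suppose $\Delta^-\ge\varepsilon$. Apply the last statement to $e\cdot\sigma/\sqrt n$, where $e$ is a top unit eigenvector of the covariance. For some $3\le r\le r_0$, the $r$-th cumulant tensor $K$ of $\sigma$ then has Euclidean norm at least $cn^{r/2}$. Its entries are bounded, so those with a repeated index contribute only $O(n^{r-1})$ to the squared norm.

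Now $\kappa_r(\lambda_n^-)=n^{-r/2}K\cdot(\xi^2)^{\otimes r}$ is a polynomial in the signs $\xi_i^2$. Its multilinear part of degree $r$ shows that its variance is at least $c^2$ for large $n$. Flipping one sign moves $Y_2$ by $2/\sqrt n$, so every influence is $O(1/n)$.

For a multilinear polynomial of bounded degree and unit variance, replacing the signs by Gaussians changes the distribution function by an amount tending to zero with the largest influence [16, Theorem 2.1]. A Gaussian polynomial of degree $r$ and $L^2$-norm at least one lies in $[-\delta,\delta]$ with probability at most $Cr\delta^{1/r}$ [9]. Hence
$$\mathbb P\big(|\kappa_r(\lambda_n^-)|\le\delta\mid P^-\big)\le C(\delta/c)^{1/r}+o(1),$$
uniformly on $\{\Delta^-\ge\varepsilon\}$. It follows that $\mathbb P(\mathcal A_n,\ \Delta^-\ge\varepsilon)\to0$.

Finally, $P_n\le e^{\beta Y_2^2/2}P^-$ gives $\Delta_n\le e^{\beta u^2/2}\Delta^-+4P_n(|Y_2|>u)$ for every $u$. Tightness of $Y_2$ completes the proof. ∎

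The next lemma rules out that each sample has a macroscopic fluctuation along some pattern of its own. It will control the remainder in (2.3).

**Lemma 3.2.** *Under replica symmetry, $\mathbf E\sum_\nu\hat M_\nu^4\to0$.*

*Proof.* Put
$$g_{\mu\nu}=\xi^\mu\cdot\xi^\nu/n,\qquad L_\nu(b)=\sum_{\mu\ne\nu}g_{\mu\nu}M_\mu(b),\qquad y_\nu=M_\nu^{(1)}-M_\nu^{(2)}.$$
Write $L^{(a)}=L(\sigma^a)$, so that $|L^{(a)}|\le C_X$. By Bernstein's inequality and a union bound, $\max_{\mu\ne\nu}|g_{\mu\nu}|$ and $\max_\nu|L_\nu(\xi^\nu)-\alpha|$ tend to zero in every $L^r$.

Let $\omega_\nu$ be a function of $\xi^\nu,\sigma^1,\sigma^2$ with $|\omega_\nu|\le Cy_\nu^2$. Apply (2.3) with $k=2$ and $f_\mu=\omega_\nu g_{\mu\nu}$, and sum over $\mu\ne\nu$ and over $\nu$. Since $\sum_\nu|\omega_\nu|\le C_X$, the remainder is $o(1)$. Since $\sum_\nu\langle\hat M_\nu^2\rangle^2\le\Delta_n\|X\|^2$, the Cauchy–Schwarz inequality gives
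$$\sum_\nu\langle\hat M_\nu^2\rangle\,\langle|M_\nu|+|L_\nu|\rangle\le C_X\sqrt{\Delta_n}.\tag{3.1}$$
So the terms containing $\sigma^3$ are negligible. For $b=\xi^\nu$ and for $b=\sigma^1-\sigma^2$ we obtain
$$\mathbf E\sum_\nu\omega_\nu\Big(L_\nu(b)-\alpha M_\nu(b)-\beta\sum_{a=1,2}\frac{b\cdot\sigma^a}nL_\nu^{(a)}\Big)\to0.\tag{3.2}$$

For $b=\xi^\nu$, the first two terms cancel asymptotically. By (3.1), the sums of $\omega_\nu M_\nu^{(1)}L_\nu^{(2)}$ and of $\omega_\nu M_\nu^{(2)}L_\nu^{(1)}$ are negligible too. Therefore
$$\mathbf E\sum_\nu\omega_\nu y_\nu\big(L_\nu^{(1)}-L_\nu^{(2)}\big)\to0.\tag{3.3}$$
For $b=\sigma^1-\sigma^2$ and $\omega_\nu=y_\nu^3$, (3.2) reads
$$\alpha\,\mathbf E\sum_\nu y_\nu^4=\mathbf E\sum_\nu\big(1-\beta(1-R_{12})\big)y_\nu^3\big(L_\nu^{(1)}-L_\nu^{(2)}\big)+o(1).$$
The right side tends to zero by (3.3) with $\omega_\nu=(1-\beta(1-R_{12}))y_\nu^2$. Jensen's inequality finishes the proof. ∎

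Let $\phi_\delta(x)=\max(-\delta,\min(x,\delta))$ and $s_{n,\delta}^2=\sum_\mu\phi_\delta(\bar M_\mu)\bar M_\mu$.

**Lemma 3.3.** *Under replica symmetry, $(1-\chi_n)|\hat M|^2-\alpha(1-q_n)\to0$ in probability, and*
$$\lim_{\delta\to0}\limsup_n\mathbb E\min\big\{1,|(1-\chi_n)^2s_{n,\delta}^2-\alpha q_n|\big\}=0.$$

*Proof.* Fix $\delta$. Put $J_a=\sum_\mu\phi_\delta(M_\mu^{(1)})M_\mu^{(a)}$ and $R=R_{12}$. Let $\omega$ be a bounded function of $(R,J_1,J_2)$ that is uniformly Lipschitz in $(J_1,J_2)$. Sum (2.3) over $\mu$, with $k=2$ and $f_\mu=\omega\phi_\delta(M_\mu^{(1)})$. The remainder is $O(\delta)$.

A flip in row $\mu$ changes $\omega$ by $O\big((|M_\mu^{(1)}|+|M_\mu^{(2)}|+n^{-1})/n\big)$, which contributes $O(1/n)$ in total. On all but $C_X/\delta^2$ rows, $\phi_\delta$ acts as the identity before and after the flip. Thus the difference term equals $\alpha\mathbf E[\omega\,b\cdot\sigma^1/n]+o(1)$. By (2.1) we may replace $J_3$ by $J_2$, and $\sigma^a\cdot\sigma^3/n$ by $R$, in the replica term.

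The choices $b=\sigma^1-\sigma^2$ and $b=\sigma^2$ now give $\mathbf E[\omega\Theta_j]=O(\delta)+o(1)$ for $j=1,2$. Here, with $\chi=\beta(1-R)$,
$$\Theta_1=(1-\chi)(J_1-J_2)-\alpha(1-R),\qquad\Theta_2=(1-\chi)J_2-\alpha R-\beta R(J_1-J_2).$$
Taking $\omega=\tanh\Theta_j$ shows that $\limsup_n\mathbf E\min\{1,\Theta_j^2\}\le C\delta$. Note also that
$$(1-\chi)\Theta_2+\beta R\Theta_1=(1-\chi)^2J_2-\alpha R.$$

It remains to identify $J_1$ and $J_2$. The vector $\phi_\delta(M)-\phi_\delta(\bar M)-\hat M$, with $\phi_\delta$ applied coordinatewise, has at most $C_X/\delta^2$ nonzero entries. Each is at most $2\max_\mu|\hat M_\mu|$ in modulus, so the vector tends to zero by Lemma 3.2. With (2.1), we get in probability
$$J_2=s_{n,\delta}^2+o(1),\qquad J_1-J_2=|\hat M^{(1)}|^2+o(1),\qquad R=q_n+o(1).$$
Let $n\to\infty$ and then $\delta\to0$. ∎

Let $D=\mathrm{diag}(1-m_i^2)$ and $\mathrm{tr}=n^{-1}\mathrm{Tr}$, so that $\chi_n=\beta\,\mathrm{tr}D$. Put $\bar M_1=\xi^1\cdot m/n$. For a vector $\tau$ of independent symmetric signs, define the Lipschitz function
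$$\Psi(y_1,y)=\min_{|u|\le h}E_\tau\cosh^{-4}(u+\beta y_1+\beta\,\tau\cdot y),\qquad y_1\in\mathbb R,\ y\in\mathbb R^{p-1}.$$
It is even in $y_1$.

**Lemma 3.4.** *Under replica symmetry and (1.4), $\mathbb E\,\mathrm{tr}D^2\ge\mathbb E\Psi(\bar M_1,\bar M)-o(1)$.*

*Proof.* It suffices to prove this bound for $\mathbb E(1-m_i^2)^2$ along an arbitrary sequence $i=i(n)$. Let $N=(S_n-\xi_i\sigma_i)/n\in\mathbb R^p$ and $P^\circ\propto\pi_ne^{\beta n|N|^2/2}$. This measure is independent of $\tau=(\xi_i^\mu)_{\mu\ge2}$, and $P_n\propto e^{\zeta}P^\circ$ with $\zeta=\beta\sigma_i\,\xi_i\cdot N$.

The density $\rho=dP^\circ/dP_n$ satisfies $\langle\rho^2\rangle=\langle e^\zeta\rangle_\circ\langle e^{-\zeta}\rangle_\circ$. This is tight, because $E_\tau e^{\pm\zeta}\le e^{\beta+\beta^2|N|^2/2}$. By Cauchy–Schwarz, events involving finitely many replicas that are negligible under $P_n$ are negligible under $P^\circ$. By (2.1), also $|\langle N\rangle_\circ-(\bar M_1,\bar M)|\to0$ in probability.

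Put $\hat N=N-\langle N\rangle_\circ$ and $w=\langle|\hat N|^2\rangle_\circ$. Lemmas 3.1(b), 3.2 and 3.3, together with (2.1), show that in probability under $P^\circ$,
$$\hat N_1\to0,\qquad\sum_\mu\hat N_\mu^4\to0,\qquad\hat N^{(1)}\cdot\hat N^{(2)}\to0,\qquad|\hat N|^2-w\to0.$$

Let $Z_\pm=\langle\mathbf 1\{\sigma_i=\pm1\}e^{\pm\beta\xi_i\cdot\hat N}\rangle_\circ$. We compute its first two moments in $\tau$, using $\log\cosh x=x^2/2+O(x^4)$ and the bound on $|\hat N|$ given by the norm of $X$ without its $i$-th column. This yields
$$Z_\pm=P^\circ(\sigma_i=\pm1)\,e^{\beta^2w/2}+o_{\mathbb P}(1).$$

Since $N$ does not involve $\sigma_i$, we have $\langle\sigma_i\rangle_\circ=\langle\tanh h_i\rangle_\circ$. By (1.4), this equals $\tanh u+o_{\mathbb P}(1)$ for some $u\in[-h,h]$ independent of $\tau$. The odds of $\sigma_i=1$ under $P_n$ are $e^{2\beta\xi_i\cdot\langle N\rangle_\circ}Z_+/Z_-$. Hence
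$$m_i=\tanh\big(u+\beta\,\xi_i\cdot\langle N\rangle_\circ\big)+o_{\mathbb P}(1).$$
Averaging over $\tau$ gives $\mathbb E(1-m_i^2)^2\ge\mathbb E\Psi(\langle N\rangle_\circ)-o(1)$, and the claim follows. ∎

## 4. Proofs of the Theorems

For $\varepsilon\in(0,1)$, call a diagonal matrix $A$ with entries in $[0,1]$ *admissible* if
$$\beta\,\mathrm{tr}A\le1-\varepsilon,\qquad(1+\varepsilon)\alpha\beta^2\,\mathrm{tr}A^2\le(1-\beta\,\mathrm{tr}A)^2.$$
To such a matrix we associate
$$\theta=\frac{\alpha\beta}{1-\beta\,\mathrm{tr}A},\qquad T=A(I+\theta A)^{-1},\qquad\Sigma=\beta T^{1/2}X^tXT^{1/2}.\tag{4.1}$$
Lemma 5.1 in the Appendix controls the spectrum of $\Sigma$ simultaneously for exponentially many choices of $A$.

*Proof of Theorem 1.1.* The equivalence in (a) and the first two claims in (b) are contained in Lemma 3.1.

Suppose that $d_n\to0$ on an event of positive probability. By Lemma 3.1(a), every subsequence has a further subsequence along which $\Delta_n\to0$ with positive probability. Flipping one entry of $X$ changes $P_n$ by a factor between $e^{-4\beta}$ and $e^{4\beta}$. By (2.2), convergence of $\Delta_n$ to zero along a subsequence is therefore a tail event, and it has probability one. This proves (a).

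It remains to prove (1.3). Assume replica symmetry, and suppose that (1.3) fails.

**Step 1: choice of the weights.** Let $\tilde m$ be the mean of the $k$ replicas $\sigma^3,\dots,\sigma^{k+2}$. Put
$$\tilde D=\mathrm{diag}(1-\tilde m_i^2),\qquad\tilde\chi=\beta\,\mathrm{tr}\tilde D,\qquad\Lambda=\frac{\alpha\beta^2\,\mathrm{tr}\tilde D^2}{(1-\tilde\chi)^2}.$$
Then $\langle\mathrm{tr}(\tilde D-D)^2\rangle\le4/k$. By Lemma 3.1(b) there are $\varepsilon>0$ and a subsequence such that, for all large $k$, the event
$$\mathcal A=\{\tilde\chi\le1-\varepsilon,\ \Lambda\ge1+\varepsilon\}$$
has probability at least $\varepsilon$.

On $\mathcal A$, define $t\in(0,1)$ by $t(1-\tilde\chi)/(1-t\tilde\chi)=1/\Lambda$, and let $A=t\tilde D$. Then $\alpha\beta^2\,\mathrm{tr}A^2=(1-\beta\,\mathrm{tr}A)^2/\Lambda$, so $A$ is admissible. It takes at most $(k+1)^n$ values. With the notation (4.1), put $B=A+\theta^{-1}I$. The definition of $t$ gives
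$$\beta\,\mathrm{tr}(B\tilde D)=\frac1\theta,\qquad\mathrm{tr}(A\tilde D)=\frac{1-\tilde\chi}{\beta\theta}\ge\frac{\varepsilon^2}{\alpha\beta^2}.\tag{4.2}$$

For $\eta\in(0,1)$ let
$$z=1+{\rm i}\eta,\qquad G=T^{1/2}(z-\Sigma)^{-1}T^{1/2},\qquad v=(\sigma^1-\sigma^2)/\sqrt2.$$
Then $\|G\|\le1/\eta$. With the dot product extended bilinearly, set
$$V=\tfrac1n\,v\cdot BGv,\qquad F(Q)=\tfrac1n\,(XQv)\cdot(XGv).$$
We have $zG=T+\beta TX^tXG$ and $\theta BT=A$. Therefore
$$z\theta V=\tfrac1n\,v\cdot Av+\beta F(A).\tag{4.3}$$
In Steps 2 and 3, all expectations are restricted to $\mathcal A$.

**Step 2: the Stein identity.** In this step constants may depend on $k$ and $\eta$. Sum (2.3) over $\mu$, with $k+2$ replicas, $b=Bv$ and $f=XGv/\sqrt n$. This is allowed because $\mathcal A$, $T$ and $B$ are functions of the replicas alone. The left side is $\mathbf EF(B)$.

*Remainder.* The matrix $G$ does not involve $\sigma^1$ or $\sigma^2$, so (2.1) gives $\langle|f_\mu|\rangle\le C\sqrt{\Delta_n}$. Writing $M^{(a)}=\bar M+\hat M^{(a)}$, we bound the remainder by
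$$C\,\mathbb E\big[\sqrt{\Delta_n}\,|\bar M|^2\big]+C\sum_a\mathbf E\Big[|f|\Big(\sum_\mu(\hat M_\mu^{(a)})^4\Big)^{1/2}\Big].$$
This tends to zero by Lemma 3.2.

*Replica term.* For $a\ge3$, we have $b\cdot\sigma^a/n\to0$ in $L^2$ by (2.1). Also $b\cdot\sigma^1=-b\cdot\sigma^2=b\cdot v/\sqrt2$. So the replica term equals $\beta\,\mathbf E[n^{-1}(v\cdot Bv)F(I)]+o(1)$.

*Difference term.* Let $G_\mu$ be defined like $G$, without row $\mu$. The Sherman–Morrison formula gives
$$f_\mu=\frac{\gamma_\mu\,x_\mu\cdot G_\mu v}{\sqrt n},\qquad G-G_\mu=\frac\beta{\gamma_\mu}Gx_\mu x_\mu^tG,$$
where
$$\gamma_\mu=\frac1{1-\beta x_\mu\cdot G_\mu x_\mu}=1+\beta x_\mu\cdot Gx_\mu.$$
Both $\gamma_\mu$ and $1/\gamma_\mu$ are bounded. Flipping $\xi_i^\mu$ changes $\gamma_\mu$ by at most $C(n^{-1/2}|(G_\mu x_\mu)_i|+n^{-1})$, so $\sum_i|\gamma_\mu-\gamma_\mu^i|\le C$. Moreover,
$$f_\mu-f_\mu^i=\tfrac2n\gamma_\mu\xi_i^\mu(G_\mu v)_i+O\big(|\gamma_\mu-\gamma_\mu^i|\,(|f_\mu|+n^{-1/2})\big).$$
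Hence the difference term is $\mathbf E[n^{-2}\sum_\mu\gamma_\mu\,b\cdot G_\mu v]+O(n^{-1/2})$. We may replace $G_\mu$ by $G$ here, since $\sum_\mu|b\cdot(G-G_\mu)v|\le C_Xn$.

Altogether,
$$\mathbf EF(B)=\mathbf E\Big[\Gamma V+\beta\,\frac{v\cdot Bv}n\,F(I)\Big]+o(1),\tag{4.4}$$
where
$$\Gamma=\frac1n\sum_\mu\gamma_\mu=\frac{p-1}n+\mathrm{tr}\big(\Sigma(z-\Sigma)^{-1}\big).$$

**Step 3: the contradiction.** Now constants depend only on $\alpha,\beta,\varepsilon$. By Lemma 5.1, with probability tending to one,
$$|\beta\Gamma-\theta|\le C\eta+o(1),$$
and $\Sigma$ has at most $r$ eigenvalues above $1-c$, where $r$ does not depend on $n$. Split $(z-\Sigma)^{-1}$ along the corresponding spectral projection and apply (2.1). Averaging over $\sigma^1$ and $\sigma^2$ gives
$$\langle|Gv|^2\rangle/n\le4c^{-2}+2r\eta^{-2}\Delta_n.$$
So the $L^2$-norms of $V$ and $F(I)$ have limit superior at most $C$, *uniformly in $k$ and $\eta$*.

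For $Q\in\{A,B\}$, we have in $L^2$
$$\frac{v\cdot Qv}n=\mathrm{tr}(QD)+o(1)=\mathrm{tr}(Q\tilde D)+O(k^{-1/2})+o(1).$$
By (4.2), the coefficient of $F(I)$ in (4.4) is thus $1/\theta$ up to these errors. Since $F(B)-F(I)/\theta=F(A)$, equation (4.4) becomes
$$\beta\,\mathbf EF(A)=\mathbf E[\theta V]+O(\eta+k^{-1/2})+o(1).$$
Comparing with (4.3), we obtain
$$\mathbf E\,\mathrm{tr}(A\tilde D)=O(\eta+k^{-1/2})+o(1).$$
By (4.2), the left side is at least $\varepsilon^3/(\alpha\beta^2)$. This is a contradiction for large $k$ and small $\eta$. ∎

*Proof of Theorem 1.2.* By Theorem 1.1(a), it suffices to exclude replica symmetry along every subsequence. Suppose it holds along one. Along a further subsequence, the following converge jointly in law:

- $q_n\to q$ and $\bar M_1\to a_1$;
- the decreasing rearrangement of $(|\bar M_\mu|)_{\mu\ge2}$, coordinatewise, to $(a_j)_{j\ge2}$;
- $|\bar M|^2\to s^2+\sum_{j\ge2}a_j^2$, which defines $s\ge0$.

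Put $\chi=\beta(1-q)$. Lemma 3.1(b) gives $\chi<1$, and so $q>1-1/\beta>0$. Since $s_{n,\delta}^2\to s^2+\sum_{j\ge2}a_j\min(a_j,\delta)$, Lemma 3.3 gives
$$s^2=\frac{\alpha q}{(1-\chi)^2}.\tag{4.5}$$
With probability tending to one, all pairs of patterns have inner product $o(n)$. Applying this to any fixed number of patterns shows that $\sum_{j\ge1}a_j^2\le q$.

By Lindeberg's theorem, $\Psi(\bar M_1,\bar M)$ converges in law to
$$\Psi_\infty=\min_{|u|\le h}E\cosh^{-4}\big(\beta(U+sZ)\big),\qquad U=\frac u\beta+a_1+\sum_{j\ge2}a_j\tau_j.$$
Here $E$ averages over the signs $\tau_j$ and an independent standard normal $Z$. We have $EU^2\le(\sqrt q+h/\beta)^2$.

The probability density $\frac34\cosh^{-4}y$ is symmetric with variance below $1$. Jensen's inequality therefore gives
$$\begin{aligned}E\cosh^{-4}\big(\beta(U+sZ)\big)&=\frac1{\beta s\sqrt{2\pi}}\int\cosh^{-4}(y)\,Ee^{-(y/\beta-U)^2/2s^2}\,dy\\&\ge\frac4{3\beta s\sqrt{2\pi}}\exp\Big(-\frac{EU^2+\beta^{-2}}{2s^2}\Big).\end{aligned}$$
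By (4.5), $s^2\ge\alpha q$ and $1/s\ge(1-\chi)/\sqrt\alpha$. Also $\beta\sqrt q>\beta-1$. Hence $\alpha\beta^2\Psi_\infty\ge\vartheta(1-\chi)$, where
$$\vartheta=\beta\sqrt{\frac{8\alpha}{9\pi}}\exp\Big(-\frac1{2\alpha}\Big(1+\frac{h+1}{\beta-1}\Big)^2\Big).$$
Condition (1.5) says that $\vartheta>1$. Lemma 3.4 and (1.3) now give
$$\mathbb E(1-\chi)^2\ge\vartheta\,\mathbb E(1-\chi).$$
This is impossible, since $0<1-\chi\le1$. ∎

*Proof of Corollary 1.3.* Sufficiency is the theorem of Bovier and Gayrard [6]. If $p/n\not\to0$, choose a subsequence with $p/n\to\alpha>0$, and then choose $\beta$ satisfying (1.5). Theorem 1.2 applies for every $\xi^1$. ∎

*Proof of Theorem 1.4.* For small $\alpha$, condition (1.5) forces $\beta$ to be large, so Lemma 5.2 applies. The conditional measure is then almost surely $o(1)$-close in total variation to a measure $P_n$ that satisfies (1.4) with $h=0$. Both $d_n$ and $\Delta_n$ are Lipschitz in total variation, so Theorem 1.2 gives the result. ∎

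*Proof of Theorem 1.5.* Fix $k$. Let $\vec Y=(Y_2,\dots,Y_{k+1})$ and $P^-\propto e^{-\beta|\vec Y|^2/2}P_n$. Let $f$ be continuous on $\mathbb R^k$ with $|f|\le1$. Let $\psi$ be a continuous radial function with compact support and values in $[0,1]$, equal to one on the ball of radius $K$. Put $w(y)=\psi(y)e^{\beta|y|^2/2}$.

The expected second moment of $\vec Y$ is bounded under both $P_n$ and $P^-$. Since $\langle f\psi\rangle/\langle\psi\rangle=\langle fw\rangle_-/\langle w\rangle_-$, Chebyshev's inequality gives
$$\mathbf Ef(\vec Y)=\mathbb E\frac{\langle fw\rangle_-}{\max(\langle w\rangle_-,1/2)}+O(k/K^2).$$

The ratio on the right can be approximated uniformly by polynomials in $\langle fw\rangle_-$ and $\langle w\rangle_-$. These are $P^-$-averages of bounded, uniformly continuous functions of finitely many replicas of $\vec Y$. Given the replicas, the multivariate central limit theorem applies uniformly. So we may replace $\xi^2,\dots,\xi^{k+1}$ by standard Gaussian vectors, at a cost $o(1)$. The resulting expression is unchanged when $f$ is composed with an orthogonal map.

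Letting $K\to\infty$, we see that every limit law of $(Y_\mu)_{\mu\ge2}$ under $\mathbf E$ has rotation-invariant finite-dimensional marginals. By Freedman's theorem (see [14]), it is the law of $(sZ_\mu)_{\mu\ge2}$, with $Z_\mu$ i.i.d. standard normal and $s\ge0$ independent of them. By exchangeability,
$$\mathbf E\prod_{j\le k}\int f_j\,d\mathsf L_n=\mathbf E\prod_{j\le k}f_j(Y_{j+1})+O(1/p)$$
for bounded continuous $f_j$. Hence, along the same subsequence, $\mathsf L_n$ converges in law to the random measure $N(0,s^2)$. ∎

## 5. Appendix

We use the following facts on sample covariance matrices [4, 19]. Let $T$ be deterministic and diagonal with $0\le T\le t_*$, and suppose its spectral distribution converges to $\mathsf H$. Put
$$\zeta(u)=\frac{\alpha\beta}u+\beta\int\frac{t}{1-ut}\,d\mathsf H(t),\qquad0<u<1/t_*.$$
Then, in probability,
$$\|\beta XTX^t\|\le\inf\zeta+o(1),\qquad\frac\beta n\mathrm{Tr}\big(\zeta(u)-\beta XTX^t\big)^{-1}\to u\quad\text{if }\zeta'(u)<0.\tag{5.1}$$
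The norm bound is usually stated for $t_*$ in the support of $\mathsf H$. The general case follows by raising a small fraction of the entries of $T$ to $t_*$, which can only increase the norm.

**Lemma 5.1.** *There are $c,C>0$, depending only on $\alpha,\beta,\varepsilon$, with the following property. Let $K\ge1$ and $\eta\in(0,1)$ be fixed, and let $\mathcal E_n$ be a deterministic family of at most $K^n$ admissible matrices. Then there is $r$ such that, with probability tending to one, for all $A\in\mathcal E_n$ the matrix $\Sigma$ has at most $r$ eigenvalues above $1-c$ and*
$$\big|\alpha\beta+\beta\,\mathrm{tr}\big(\Sigma(1+{\rm i}\eta-\Sigma)^{-1}\big)-\theta\big|\le C\eta+o(1).$$

*Proof.* First take a deterministic sequence of admissible matrices. Passing to a subsequence, assume that $\theta$ and the spectral distribution of $T$ converge. We have $\alpha\beta\le\theta\le\alpha\beta/\varepsilon$ and $T\le1/(1+\theta)$. Since $T(I-\theta T)^{-1}=A$, in the limit
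$$\zeta(\theta)=1,\qquad\zeta'(\theta)=\frac{\alpha\beta^2\,\mathrm{tr}A^2-(1-\beta\,\mathrm{tr}A)^2}{\alpha\beta}\le-\frac{\varepsilon^3}{2\alpha\beta}.$$
Moreover, $\zeta''$ is uniformly bounded on $[\theta,\theta+\frac12]$. So $\inf\zeta\le1-2c$ for some $c=c(\alpha,\beta,\varepsilon)>0$. The matrices $\Sigma$ and $\beta XTX^t$ have the same nonzero eigenvalues. Hence (5.1) gives, in probability,
$$\|\Sigma\|\le1-2c+o(1),\qquad\alpha\beta+\beta\,\mathrm{tr}\big(\Sigma(1-\Sigma)^{-1}\big)-\theta\to0.\tag{5.2}$$
As the sequence was arbitrary, (5.2) holds uniformly in $A$.

To treat all $A\in\mathcal E_n$ simultaneously, we use concentration as in [13]. Let $s_1\ge s_2\ge\dots$ be the singular values of $\sqrt\beta XT^{1/2}$. Let $g(s)=s^2/(1-s^2)$ for $0\le s\le\sqrt{1-c}$, continued along its tangent for larger $s$. The quantities
$$F_1=\Big(\frac1r\sum_{j\le r}s_j^2\Big)^{1/2},\qquad F_2=\frac\beta n\sum_jg(s_j)$$
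are convex functions of the pattern entries, with Lipschitz constants $\sqrt{\beta/(rn)}$ and $C/n$. By (5.2), the median of $F_1$ is at most $\sqrt{1-2c}+o(1)$, and that of $F_2$ is $\theta-\alpha\beta+o(1)$.

A convex $\ell$-Lipschitz function of independent signs deviates from its median by $u$ with probability at most $4e^{-u^2/16\ell^2}$ [20]. For large $r$, a union bound over $\mathcal E_n$ therefore gives $s_r\le F_1\le\sqrt{1-c}$ and $F_2=\theta-\alpha\beta+o(1)$ for all $A\in\mathcal E_n$.

Finally, replace $g(s)$ by $s^2/(1+{\rm i}\eta-s^2)$ in $F_2$. This costs $C\eta$ for the singular values up to $\sqrt{1-c}$, and $o(1)$ for the at most $r$ others. ∎

The last lemma is a simple version of the energy barrier estimates in [7]. Let $\varrho=\varrho(\sigma)$ be the fraction of sites at which $\sigma$ differs from $\xi^1$.

**Lemma 5.2.** *For every sufficiently small $\epsilon>0$ there are $\varrho_1,\alpha_0,\beta_0>0$ such that the following holds for $\alpha\le\alpha_0$ and $\beta\ge\beta_0$. Let $\pi_n$ be uniform on $\{\varrho\le\varrho_1\}$. Then (1.4) holds with $h=0$. Almost surely, the total variation distance between $P_n$ and $P_{n,\beta,0,\xi}(\,\cdot\mid S_n/n\in B(x^*e_1,\epsilon))$ tends to zero.*

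*Proof.* For $I\subset\{1,\dots,n\}$, an exponential moment bound gives
$$\mathbb P\Big(\sum_\mu\Big(\sum_{i\in I}\xi_i^\mu\xi_i^1\Big)^2>4|I|(p+u)\Big)\le e^{-u}.$$
Apply this to the full set with $u=p$, and to every set of size $\varrho n$ with $u=p+n\varrho\log(e/\varrho)$. By a union bound and the Borel–Cantelli lemma, almost surely for large $n$ and all $\sigma$,
$$|M(\sigma)|\le C_1\big(\sqrt\alpha+\varrho\sqrt{\log(e/\varrho)}\big),$$
where $C_1$ is absolute. The first coordinate of $S_n/n$ is $1-2\varrho$. For small $\epsilon$ and $\varrho\le\epsilon$ we therefore have
$$|S_n/n|^2\le1-2\varrho+2C_1^2\alpha.$$

Choose $\varrho_1$, then $\alpha_0$ and $\beta_0$, such that
$$\{\varrho\le\varrho_1\}\subset\{S_n/n\in B(x^*e_1,\epsilon)\}\subset\{\varrho\le\epsilon\},\qquad2C_1^2\alpha_0\le\varrho_1/2,\qquad\beta_0\varrho_1>4\log2.$$
This is possible because $x^*\to1$ as $\beta\to\infty$. On $\{\varrho_1/2\le\varrho\le\epsilon\}$ we then have $|S_n/n|^2\le1-\varrho_1/2$. The total weight of this set, relative to the weight of $\sigma=\xi^1$, is at most $2^ne^{-\beta n\varrho_1/4}\to0$.

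This set contains every configuration that lies in the ball but outside $\{\varrho\le\varrho_1\}$. For large $n$, it also contains every configuration in the support of $\pi_n$ with a nonzero local field. Both claims follow. ∎
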